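\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf E\,}
\newcommand{\HH}{\mathbf H}
\newcommand{\BB}{\mathbf B}
\newcommand{\RR}{\mathbf R}
\newcommand{\Id}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\operatorname{cov}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Strong approximation in seminorms and in Banach spaces]
{Estimates for the rate of strong approximation in seminorms of finite Gaussian mean and in Banach spaces of type 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For independent centered random vectors in a separable Hilbert space with finite moments of order $\gamma>2$, we construct one Gaussian coupling for which Sakhanenko's moment inequality holds on every time interval and in every continuous seminorm of finite Gaussian mean. There are no logarithmic factors and no conditions on the covariance operators. As a consequence, a Hilbert space estimate of G\"otze and Zaitsev extends to non-identically distributed summands in any separable Banach space of type~2, and its dimension factor is reduced to the optimal $d^{\gamma/2-1}$.
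\end{abstract}

\maketitle

\section{Introduction}

This paper strengthens the estimates of G\"otze and Zaitsev \cite{GZ} for the strong Gaussian approximation of sums of infinite dimensional random vectors with finite moments of order $\gamma>2$. Their estimates concern the Hilbert norm and a fixed number of i.i.d.\ summands. We show that one coupling serves all time intervals and all continuous seminorms of finite Gaussian mean, and we deduce estimates of optimal order in Banach spaces of type~2.

Let us fix the notation. The space $\HH=\ell^2$ has norm $|\cdot|$ and standard basis $(e_m)$. The letters $\eps_j$ and $g_j$ stand for independent symmetric signs and independent standard normal variables, and $\|\eta\|_q=(\E|\eta|^q)^{1/q}$. A separable real Banach space $(\BB,\|\cdot\|)$ has \emph{type}~2 if $\E\|\sum\eps_jz_j\|^2\le c\sum\|z_j\|^2$ for some $c$ and all finite families $z_j\in\BB$. Examples are $L^r$, the Sobolev spaces $W^{k,r}$ and the Schatten classes $S_r$, for $2\le r<\infty$. The relation $a\ll_t b$ means that $a\le c(t)\,b$.

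Let $\xi_1,\xi_2,\dots$ be independent centered random vectors. As in \cite{GZ}, a \emph{construction} is a probability space carrying independent vectors $X_j$ distributed as $\xi_j$, and independent centered Gaussian vectors $Y_j$ with $\cov Y_j=\cov\xi_j$. For a seminorm $p$ and a finite interval $I$ of positive integers, put
$$
\Delta_I(p)=\max_{k\in I}\,p\Bigl(\sum_{j\in I,\ j\le k}(X_j-Y_j)\Bigr),
\qquad L_I=\sum_{j\in I}\E|\xi_j|^\gamma .
$$
We use the subscript $n$ when $I=\{1,\dots,n\}$, and omit $p$ when it is the norm of the ambient space.

On the real line, Sakhanenko \cite{S1} obtained a construction with
\begin{equation}\label{sakh}
\E\Delta_n^\gamma\ll_\gamma L_n .
\end{equation}
This is a moment form of the approximation of Koml\'os, Major and Tusn\'ady \cite{KMT}, whose rate $n^{1/\gamma}$ was carried over to $\RR^d$ by Einmahl~\cite{Ei}.

To state the results of \cite{GZ}, let $Z$ be a centered vector in $\HH$ with uncorrelated coordinates of variances $\sigma_1^2\ge\sigma_2^2\ge\dots$. Let $Z^{(d)}$ be its projection on the first $d$ coordinates, $Z^{[d]}=Z-Z^{(d)}$, $\mathbb D_d=\cov Z^{(d)}$ and $B_d^2=\sum_{m>d}\sigma_m^2$. If $\sigma_d>0$, put $\mu_d=\E|\mathbb D_d^{-1/2}Z^{(d)}|^\gamma$.

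\begin{theorem}[{\cite[Theorem 4]{GZ}}]\label{tGZ}
Let the $\xi_j$ be distributed as $Z$, where $\E|Z|^\gamma<\infty$, $\gamma>2$, and let $21/2<\psi\le11$. If
\begin{equation}\label{cond}
C(\gamma)\,d^{\gamma/2}\max\{1,\log d\}^{\gamma+1}\mu_d^{2/\gamma}\le n^{1-2/\gamma},
\end{equation}
then some construction satisfies
\begin{equation}\label{gz1}
\E\Delta_n^\gamma\ll_{\gamma,\psi}d^{\psi\gamma}\sigma_1^\gamma\,n\mu_d
+n\,\E|Z^{[d]}|^\gamma+(nB_d^2)^{\gamma/2}.
\end{equation}
\end{theorem}

Replacing $\mu_d$ by its upper bound $\sigma_d^{-\gamma}\E|Z|^\gamma$ in \eqref{cond} and \eqref{gz1} gives the second main estimate \cite[Theorem 5]{GZ},
\begin{equation}\label{gz2}
\E\Delta_n^\gamma\ll_{\gamma,\psi}d^{\psi\gamma}(\sigma_1/\sigma_d)^\gamma\,n\,\E|Z|^\gamma+(nB_d^2)^{\gamma/2}.
\end{equation}

Our main results are Theorems \ref{tmain} and \ref{tB}. For a continuous seminorm $p$ on $\HH$, define its Lipschitz constant and its \emph{Gaussian mean} by
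$$
\rho(p)=\sup_{|x|\le1}p(x),\qquad
\ell(p)=\sup_D\Bigl\|p\Bigl(\sum_{m\le D}g_me_m\Bigr)\Bigr\|_2 .
$$
One always has $\rho(p)\le\ell(p)$. A seminorm $h$ is \emph{Hilbertian} if $h(x)=|Rx|$ for a bounded operator $R$.

\begin{theorem}\label{tmain}
Let $\gamma>2$, and let $\xi_1,\xi_2,\dots$ be independent centered $\HH$-valued vectors with $\E|\xi_j|^\gamma<\infty$. Put $\nu=\max\{2,\gamma-2\}$ and $\beta_j=(\E|\xi_j|^\nu)^{1/\nu}$. There is one construction such that
\begin{equation}\label{main}
\E\Delta_I(p)^\gamma\le c\,\ell(p)^{\gamma-2}\sum_{j\in I}\E h(\xi_j)^2\,(|\xi_j|+\beta_j)^{\gamma-2}
\end{equation}
for all intervals $I$ and all continuous seminorms $p$ with $\ell(p)<\infty$, in each of the following cases.

{\rm(a)} $h$ is any Hilbertian seminorm with $p\le h$. Here $c=c(\gamma)$.

{\rm(b)} $h(x)=p(x)=\|Ax\|$, where $A$ is a bounded operator from $\HH$ to a space $\BB$ of type $2$. Here $c=c(\gamma,\BB)$.
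\end{theorem}

Note that $\beta_j^\gamma\le\E|\xi_j|^\gamma$. The choice $h=\rho(p)|\cdot|$ is always allowed in (a). Hence, with no assumption on the geometry of $p$,
\begin{equation}\label{all}
\E\Delta_I(p)^\gamma\ll_\gamma\ell(p)^{\gamma-2}\rho(p)^2\,L_I .
\end{equation}
We may also take $p=h=|\langle\cdot,u_m\rangle|$ and sum over $m$. For every orthonormal system $(u_m)$, the same construction then satisfies
\begin{equation}\label{coord}
\sum_m\E\Delta_I\bigl(|\langle\cdot,u_m\rangle|\bigr)^\gamma\ll_\gamma L_I .
\end{equation}
In particular, \eqref{sakh} holds in $\HH$ without any additional term if the error is measured in the norm of $\ell^\gamma$.

\begin{theorem}\label{tB}
Let $\BB$ have type $2$, let $\gamma>2$, and let $\xi_1,\dots,\xi_n$ be independent centered $\BB$-valued vectors with $\E\|\xi_j\|^\gamma<\infty$. For every subspace $\mathbf F\subset\BB$ of finite dimension $d\ge1$, there is a construction with
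\begin{equation}\label{ban}
\E\Delta_n^\gamma\ll_{\gamma,\BB}d^{\gamma/2-1}\sum_{j=1}^n\E\|\xi_j\|^\gamma
+\Bigl(\sum_{j=1}^n\E\operatorname{dist}(\xi_j,\mathbf F)^2\Bigr)^{\gamma/2}.
\end{equation}
\end{theorem}

For i.i.d.\ summands in $\HH$, this is \eqref{gz2} with $d^{\gamma/2-1}$ in place of $d^{\psi\gamma}(\sigma_1/\sigma_d)^\gamma$, and with no relation required between $d$ and $n$. Theorem~\ref{tGZ} itself is sharpened as follows.

\begin{theorem}\label{tH}
Let the $\xi_j$ be distributed as $Z$, where $\E|Z|^\gamma<\infty$, $\gamma>2$. For all $n$ and all $d$ with $\sigma_d>0$, there is a construction with
$$
\E\Delta_n^\gamma\ll_\gamma\Bigl(\sum_{m\le d}\sigma_m^{2\gamma/(\gamma-2)}\Bigr)^{\gamma/2-1}n\mu_d
+n\,\E|Z^{[d]}|^\gamma+(nB_d^2)^{\gamma/2}.
$$
\end{theorem}

Thus condition \eqref{cond} is not needed, and the coefficient of $n\mu_d$ is at most $\sigma_1^2B_0^{\gamma-2}$, uniformly in $d$. Since Theorem \ref{tmain} deals with infinite sequences, it also gives almost sure rates.

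\begin{theorem}\label{tas}
Let the $\xi_j$ be i.i.d.\ centered vectors in $\HH$ with $\E|\xi_1|^\gamma<\infty$, $\gamma>2$. There is a construction such that, for each continuous seminorm $p$ with $\ell(p)<\infty$, we have $\Delta_n(p)=o(n^{1/\gamma})$ almost surely.
\end{theorem}

We turn to other related work. Finite dimensional approximation is a classical route to invariance principles in Banach spaces; see, e.g., Kuelbs and Philipp \cite{KP}. Sakhanenko \cite{S2} (see also \cite[Theorem 6]{GZ}) proved the bound $\mathbf P\{\Delta_n(p)\ge x\}\ll L_n/x^\gamma$ for the norm $p$ of $\ell^\infty$, for $2\le\gamma\le3$, on a probability space depending on $x$. His result also covers dependent summands. For independent summands, \eqref{coord} gives a moment bound, in a stronger norm, for all $\gamma>2$.

Sequential couplings in the Euclidean norm with explicit dependence on the dimension were obtained by Mies and Steland \cite{MS}. The closest recent result is that of Fang, Su, Wang and Wang \cite[Theorem 2.3]{FS}. For i.i.d.\ vectors in $\RR^d$ with finite fourth moments they proved
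\begin{equation}\label{fs}
\|\Delta_n\|_4\ll n^{1/4}(1+\log n)\,(\operatorname{tr}Q^{1/2})^{1/2},\qquad
Q=\E|\xi_1-\xi_2|^2(\xi_1-\xi_2)^{\otimes2}.
\end{equation}
For comparison, let $Q_I=\sum_{j\in I}\E(|\xi_j|+\beta_j)^{\gamma-2}\xi_j^{\otimes2}$. Applying \eqref{main} to the coordinates in an eigenbasis of $Q_I$ and using Minkowski's inequality in $L^{\gamma/2}$, we get
$$
\|\Delta_I\|_\gamma\ll_\gamma(\operatorname{tr}Q_I^{2/\gamma})^{1/2}.
$$
In the i.i.d.\ case with $\gamma=4$, expanding $Q$ shows that $Q_n\le nQ$. So this special case of Theorem \ref{tmain} removes the logarithm from \eqref{fs}, a possibility raised in \cite[Remark 2.3]{FS}. Ruan \cite{Ru} constructed a coupling of a single sum which controls in $L^2$ all coordinates in an eigenbasis of its covariance. These papers do not treat general norms.

The next statement, a lattice example of the kind used in \cite[Theorem 7]{GZ} and \cite[Remark 2.2]{FS}, shows in what sense our estimates are optimal.

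\begin{theorem}\label{tlow}
Let $d\le n$. Let each $\xi_j$ take each of the values $\pm e_1,\dots,\pm e_d$ with probability $1/(2n)$, and vanish otherwise. Let $p_r$, $1\le r<\infty$, be the $\ell^r$-norm of the first $d$ coordinates. Then $L_n=d$, and every construction satisfies $\E\Delta_n(p_r)^\gamma\gg_\gamma d^{\gamma/r}$.
\end{theorem}

Since $\ell(p_2)^2=d$ and $\rho(p_2)=1$, the order of \eqref{all} is attained for every $d$. The norm of $\ell^\gamma$ in the statement following \eqref{coord} cannot be replaced by that of $\ell^r$ with $r<\gamma$. By Dvoretzky's theorem, the example with $r=2$ can be placed, with distortion at most 2, in any infinite dimensional $\BB$. Therefore the order $d^{\gamma/2-1}$ in \eqref{ban} cannot be lowered in any such space. These are worst-case statements: we do not claim optimality for each distribution or each seminorm.

Section 2 contains the proofs. They use no earlier theorem on strong approximation. Section 3 gives three examples.

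\section{Proofs}

We begin with two known results. For the first, see \cite[Chapters 3, 4, 6 and 9]{LT}. Its part (iii) combines the Rosenthal-type inequality of de Acosta \cite{dA} with the type 2 property and Doob's inequality.

\begin{lemma}\label{lstd}
Let $p$ be a seminorm on a finite dimensional space and let $q\ge2$.

{\rm(i)} If $\Gamma,\Gamma'$ are centered Gaussian vectors and $\cov\Gamma\le\cov\Gamma'$, then $\|p(\Gamma)\|_q\le\|p(\Gamma')\|_q$. Also $\|p(\Gamma)\|_q\ll_q\|p(\Gamma)\|_2$, and the same moment comparison holds for sums $\sum\eps_jz_j$ with nonrandom $z_j$.

{\rm(ii)} If $a_j\in[-1,1]$, then
$\|p(\sum\eps_ja_jz_j)\|_q\le\|p(\sum\eps_jz_j)\|_q\ll\|p(\sum g_jz_j)\|_q$.

{\rm(iii)} Let $\eta_1,\dots,\eta_n$ be independent centered vectors with finite $q$th moments in a space $\BB$ of type $2$. Then independent centered Gaussian vectors $\Gamma_j$ in $\BB$ with $\cov\Gamma_j=\cov\eta_j$ exist, and
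$$
\E\max_k\Bigl\|\sum_{j\le k}\eta_j\Bigr\|^q+\E\max_k\Bigl\|\sum_{j\le k}\Gamma_j\Bigr\|^q
\ll_{q,\BB}\sum_j\E\|\eta_j\|^q+\Bigl(\sum_j\E\|\eta_j\|^2\Bigr)^{q/2}.
$$
\end{lemma}

A space of type 2 has finite cotype. The next lemma is therefore contained in Hyt\"onen and Veraar \cite[Lemma 3.1(2)]{HV}.

\begin{lemma}\label{lHV}
If $\BB$ has type $2$, there is $q_0(\BB)<\infty$ such that, for $q>q_0(\BB)$, $z_j\in\BB$, and any finite family of random variables $(b_j)$ independent of $(\eps_j)$,
$$
\E\Bigl\|\sum\eps_jb_jz_j\Bigr\|^q\ll_{q,\BB}\max_j\E|b_j|^q\ \E\Bigl\|\sum\eps_jz_j\Bigr\|^q .
$$
The $b_j$ need not be mutually independent.
\end{lemma}

The following conventions apply until the end of the proof of Theorem~\ref{tmain}. We fix a space $\BB$ of type 2, which is $\HH$ in case (a), and put
$$
\delta=1/(6\gamma),\qquad q=\max\{1/\delta,\ q_0(\BB)+1\},\qquad r=q/\delta .
$$
Constants, including those denoted by $c$, may depend on $\gamma$ and $\BB$. \emph{The couplings will not depend on $\BB$.} We write $N$ for a standard Gaussian vector in the finite dimensional Euclidean space at hand, so that $\ell(p)=\|p(N)\|_2$, and $\Id$ for the identity operator. If $U$ is linear, $pU$ is the seminorm $x\mapsto p(Ux)$. By Lemma \ref{lstd}(i), $\ell(pU)\le\ell(p)\|U\|$.

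A \emph{$\BB$-seminorm} is one of the form $\|Ax\|$, with $A$ a linear map into $\BB$. For $\Theta\ge1$, we call $p$ \emph{$\Theta$-regular} if $h\le p\le\Theta h$ for some $\BB$-seminorm $h$. This property passes from $p$ to $pU$. We always write $\kappa=\Theta^\delta$.

\begin{lemma}\label{lmult}
If $p$ is $\Theta$-regular and $(b_j)$ is independent of $(\eps_j)$, then
$$
\Bigl\|p\Bigl(\sum\eps_jb_jz_j\Bigr)\Bigr\|_q\ll\kappa\,\max_j\|b_j\|_r\,\Bigl\|p\Bigl(\sum\eps_jz_j\Bigr)\Bigr\|_q .
$$
The same holds with $g_j$ in place of $\eps_j$.
\end{lemma}

\begin{proof}
Assume $\max\|b_j\|_r=1$. The multipliers $b_j\mathbf 1\{|b_j|\le\kappa\}$ are handled by Lemma \ref{lstd}(ii). For the rest, $\|b_j\mathbf 1\{|b_j|>\kappa\}\|_q\le\kappa^{1-r/q}=\kappa/\Theta$, and we use in turn $p\le\Theta h$, Lemma \ref{lHV} and $h\le p$. For the last assertion, write $g_j=\eps_j|g_j|$ and condition on $(|g_j|)$.
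\end{proof}

The next lemma is the basic coupling. Transport along a heat flow goes back to Otto and Villani \cite{OV}; see also Kim and Milman \cite{KM}. Bonis \cite{Bo} estimated the velocity of such a flow by Hermite expansions, and this method is used in \cite{FS,Ru}. The analogue of the field $\varphi_t$ below for isotropic noise appears in \cite{Ru}. Here the covariance of the noise is a small power of the covariance of the sum, and all Hermite terms of low order that carry no random sign are cancelled.

\begin{lemma}\label{lrad}
Let $x_1,\dots,x_n$ be nonrandom vectors in a finite dimensional Euclidean space, with $|x_j|\le1$. Put $S=\sum\eps_jx_j$ and $\Sigma=\sum x_j\otimes x_j$. The signs can be coupled with a standard Gaussian vector $N'$ so that, for all $\Theta$ and all $\Theta$-regular $p$,
$$
\|p(S-\Sigma^{1/2}N')\|_q\ll\kappa\,\ell\bigl(p(\Id+\Sigma)^{\delta/2}\bigr).
$$
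\end{lemma}

\begin{proof}
Let $N$ be independent of the signs. For $t\ge1$, put
\begin{gather*}
C_t=t^{1-\delta}(t\Id+\Sigma)^\delta,\qquad M_t=\Sigma+C_t,\qquad W_t=S+C_t^{1/2}N,\\
\varphi_t(w)=\E\bigl(S-\Sigma C_t^{-1/2}N\mid W_t=w\bigr).
\end{gather*}
These operators commute, $C_t\ge t\Id$, and $0\le\dot C_t\le C_t/t$. We first prove that
\begin{equation}\label{vel}
\|p(\varphi_t(W_t))\|_q\ll\kappa\,t^{-1}\ell(p\Sigma^{1/2})
\end{equation}
for every $\Theta$-regular $p$.

\emph{Step 1: an identity.} Let $y_j=C_t^{-1/2}x_j$. Then $|y_j|\le t^{-1/2}$ and
$$
S-\Sigma C_t^{-1/2}N=\sum_j(\eps_j-\langle y_j,N\rangle)\,x_j .
$$
For $m\ge1$, represent $N$ as $m^{-1/2}(N_1+\dots+N_m)$ with independent standard Gaussian $N_a$. The Hermite polynomials in $N$ are given by $H_0=1$ and
\begin{equation}\label{herm}
H_m(y)=m^{m/2}\,\E\Bigl(\prod_{a=1}^m\langle y,N_a\rangle\Bigm|N\Bigr).
\end{equation}
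This formula gives $\|H_m(y)\|_r\le(c\sqrt m\,|y|)^m$ and
$\E H_m(y)e^{\mathrm i\langle\omega,N\rangle}=(\mathrm i\langle\omega,y\rangle)^me^{-|\omega|^2/2}$.
If $f(\zeta)=\sum a_m\zeta^m$ with $|a_m|\le c^{m+1}/m!$, then the series $f[y]=\sum a_mH_m(y)$ converges in $L^r$, and
$$
\E f[y]\,e^{\mathrm i\langle\omega,N\rangle}=f(\mathrm i\langle\omega,y\rangle)\,e^{-|\omega|^2/2}.
$$

Let $k=\lceil2/\delta\rceil$, and let $P$ be the Taylor polynomial of order $k$ of $\zeta/\sinh\zeta$ at zero. Put
$$
\chi_j=\eps_j\,(P\cosh)[y_j]-(P\sinh)[y_j].
$$
We have $C_t^{-1/2}W_t=\sum_l\eps_ly_l+N$. With $\zeta=\mathrm i\langle\omega,y_j\rangle$, the expectation $\E\chi_j\exp(\mathrm i\langle\omega,C_t^{-1/2}W_t\rangle)$ thus contains the factor
$$
\sinh\zeta\cdot P(\zeta)\cosh\zeta-\cosh\zeta\cdot P(\zeta)\sinh\zeta=0 .
$$
As $\omega$ is arbitrary, $\E(\chi_j\mid W_t)=0$. Set $f_1(\zeta)=P(\zeta)\sinh\zeta-\zeta$ and $f_2(\zeta)=1-P(\zeta)\cosh\zeta$. Then $\eps_j-\langle y_j,N\rangle=f_1[y_j]+\eps_jf_2[y_j]+\chi_j$, and so
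\begin{equation}\label{ident}
\varphi_t(W_t)=\E\Bigl(\sum_jf_1[y_j]\,x_j+\sum_j\eps_jf_2[y_j]\,x_j\Bigm|W_t\Bigr).
\end{equation}
The Taylor coefficients of $f_1,f_2$ are bounded in modulus by $c^{m+1}/m!$. Those of $f_1$ vanish for $m<k$, and those of $f_2$ vanish for $m<2$.

\emph{Step 2: proof of \eqref{vel}.} By Jensen's inequality, it suffices to estimate the two sums in \eqref{ident}. Since $\|f_2[y_j]\|_r\ll|y_j|^2\le1/t$, Lemma \ref{lmult} gives the required bound for the second sum.

For the first sum, let $\Pi_i$, $i\ge0$, be the spectral projection of $\Id+\Sigma$ for $[4^i,4^{i+1})$, and let $\alpha_i=t^{-1/4}2^{-\delta i}$. Then $\|\Pi_iC_t^{-1/2}\|\le\alpha_i$. Consequently $|\Pi_iy_j|\le\alpha_i$, and the covariance matrix of $(\langle\Pi_iy_j,N\rangle)_{j\le n}$ has norm $\|\Pi_iC_t^{-1}\Sigma\|\le4^{i+1}\alpha_i^2$.

Fix $m\ge k$ and $i_1,\dots,i_m\ge0$, and consider
$$
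T=\sum_jx_j\prod_{a=1}^m\langle\Pi_{i_a}y_j,N_a\rangle .
$$
Let $i_b$ be the least of the indices, so that $i_b\le\delta(i_1+\dots+i_m)/2$. Condition on the $N_a$ with $a\ne b$. By Lemma \ref{lstd}(i), replacing the $b$th factor by $2^{i_b+1}\alpha_{i_b}g_j$ does not decrease $\|p(T)\|_q$. Now apply Lemma \ref{lmult}, with the products of the other factors as multipliers. This gives
$$
\|p(T)\|_q\le\kappa\,c^m\,2^{i_b}\prod_a\alpha_{i_a}\ \ell(p\Sigma^{1/2})
\le\kappa\,c^mt^{-m/4}\prod_a2^{-\delta i_a/2}\ \ell(p\Sigma^{1/2}).
$$
Sum over $i_1,\dots,i_m$, and use \eqref{herm} and $m\ge4$. We obtain
$$
\Bigl\|p\Bigl(\sum_jH_m(y_j)x_j\Bigr)\Bigr\|_q\le\kappa\,c^mm^{m/2}\,t^{-1}\ell(p\Sigma^{1/2}).
$$
Since $\sum_mc^mm^{m/2}/m!<\infty$, inequality \eqref{vel} follows.

\emph{Step 3: the coupling.} The density $\pi_t$ of $W_t$ satisfies
$$
\partial_t\pi_t=\tfrac12\operatorname{div}(\dot C_t\nabla\pi_t)=-\operatorname{div}(\pi_tv_t),\qquad
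v_t(w)=\tfrac12\dot C_tC_t^{-1}(w-m_t(w)),
$$
where $m_t(w)=\E(S\mid W_t=w)$. The derivative of $m_t$ equals $\cov(S\mid W_t=w)\,C_t^{-1}$, and $S$ is bounded. So the smooth field $v_t$ is globally Lipschitz in $w$, locally uniformly in $t$. By Liouville's formula, the solution of $\dot w_t=v_t(w_t)$, $w_1=W_1$, has density $\pi_t$ at each time $t$.

Put $U_t=M_1^{1/2}M_t^{-1/2}w_t$. Since $\varphi_t(w)=m_t(w)-\Sigma C_t^{-1}(w-m_t(w))$, differentiation gives
$$
\dot U_t=-\tfrac12R_t\varphi_t(w_t),\qquad R_t=M_1^{1/2}M_t^{-3/2}\dot C_t .
$$
From $M_1\le M_t$ and $t\Id+\Sigma\le M_t$ we get
$$
\|R_t\Sigma^{1/2}\|\le\sup_{\sigma\ge0}\,(t+\sigma)^{-1/2}(1+\sigma/t)^\delta\le t^{-1/2}.
$$
Applying \eqref{vel} to $pR_t$, we find $\|p(\dot U_t)\|_q\ll\kappa\,t^{-3/2}\ell(p)$.

The case of the Euclidean norm (with $\BB=\HH$) shows that $U_t$ converges almost surely to a limit $U_\infty$. Hence $\|p(U_\infty-W_1)\|_q\ll\kappa\,\ell(p)$. Since $M_t^{-1/2}W_t\to N$, the vector $U_\infty$ is centered Gaussian with covariance $\Sigma+C_1$. On an extended space, write $U_\infty=\Sigma^{1/2}N'+C_1^{1/2}N''$ with standard Gaussian $N',N''$. Then
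$$
S-\Sigma^{1/2}N'=(W_1-U_\infty)+C_1^{1/2}N''-C_1^{1/2}N .
$$
It remains to recall that $C_1=(\Id+\Sigma)^\delta$.
\end{proof}

In Lemmas \ref{lmix}, \ref{lsum}, \ref{lpath} and \ref{lsym}, $x=(x_1,\dots,x_n)$ consists of independent random vectors, each taking finitely many values in a finite dimensional Euclidean space. We put
$$
\tau=\sum_jx_j\otimes x_j,\qquad\Sigma_j=\E x_j\otimes x_j,\qquad\Sigma=\E\tau .
$$
We shall compare the square root of the random covariance with that of its mean, as is done for the Euclidean norm by Eldan, Mikulincer and Zhai \cite{EMZ}.

\begin{lemma}\label{lmix}
Let $|x_j|\le1$, and let $N$ be independent of $x$. If $p\le\Theta h$ for a $\BB$-seminorm $h$, then
\begin{equation}\label{mixa}
\|p(\tau^{1/2}N)\|_q\ll\kappa\,\ell\bigl(p(\Id+\Sigma)^{1/2}\bigr)+\|h(\tau^{1/2}N)\|_q .
\end{equation}
If $p$ is $\Theta$-regular, the last term may be omitted, and
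\begin{equation}\label{mixb}
\bigl\|p\bigl((\tau^{1/2}-\Sigma^{1/2})N\bigr)\bigr\|_q\ll\kappa^2\,\ell\bigl(p(\Id+\Sigma)^{\delta/2}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Given $x$, the vector $\tau^{1/2}N$ is distributed as $\sum g_jx_j$. Symmetrize conditionally on $N$, and then apply Lemma \ref{lmult} conditionally on $x$. For every $\Theta$-regular $p_*$ this yields, with $a=c\kappa\ge1$,
\begin{equation}\label{symm}
\|p_*((\tau-\Sigma)N)\|_q\le2\Bigl\|p_*\Bigl(\sum\eps_j\langle x_j,N\rangle x_j\Bigr)\Bigr\|_q\le a\,\|p_*(\tau^{1/2}N)\|_q .
\end{equation}

To prove \eqref{mixa}, replace $x_j$ by $(\Id+\Sigma)^{-1/2}x_j$ and compose $p$ and $h$ with $(\Id+\Sigma)^{1/2}$. It then suffices to treat $\Sigma\le\Id$, with $\ell(p)$ on the right. The seminorm $p_*=\max\{p,h\}$ is $\Theta$-regular. Since $\tau\le(a\Id+\tau/(2a))^2$, Lemma \ref{lstd}(i) and \eqref{symm} give
$$
\|p(\tau^{1/2}N)\|_q\le a\|p(N)\|_q+\frac1{2a}\|p(\Sigma N)\|_q+\frac12\|p_*(\tau^{1/2}N)\|_q .
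$$
Now $p_*\le p+h$, and $p_*=p$ if $h\le p$. Rearranging proves both versions of \eqref{mixa}.

For \eqref{mixb}, we may replace $\tau,\Sigma$ on the left by $\tau'=\Id+\tau$ and $\Sigma'=\Id+\Sigma$, because each square root changes by an operator of norm at most 1. We have
$$
\tau'^{1/2}-\Sigma'^{1/2}=\frac1\pi\int_0^\infty s^{1/2}(\Sigma'+s\Id)^{-1}(\tau-\Sigma)(\tau'+s\Id)^{-1}\,ds .
$$
Put $p_s=p(\Sigma'+s\Id)^{-1}$. Use Lemma \ref{lstd}(i) conditionally on $x$, then \eqref{symm}, and then \eqref{mixa} without its last term:
\begin{align*}
\bigl\|p_s\bigl((\tau-\Sigma)(\tau'+s\Id)^{-1}N\bigr)\bigr\|_q
&\ll\kappa^2(1+s)^{-1}\ell(p_s\Sigma'^{1/2})\\
&\le\kappa^2(1+s)^{-(3+\delta)/2}\,\ell(p\Sigma'^{\delta/2}).
\end{align*}
The last step holds since $\sigma^{(1-\delta)/2}/(\sigma+s)\le(1+s)^{-(1+\delta)/2}$ for $\sigma\ge1$. The resulting integral over $s$ converges.
\end{proof}

\begin{lemma}\label{lsum}
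Let $|x_j|\le1$. There is a joint law of $x$, signs $\eps=(\eps_j)$ and a centered Gaussian vector $G$ with covariance $\Sigma$, such that each of $\eps$ and $G$ is independent of $x$, and
$$
\Bigl\|p\Bigl(\sum\eps_jx_j-G\Bigr)\Bigr\|_q\ll\kappa^2s^\delta\bigl(\ell(p)+s^{-1}\ell(p\Sigma^{1/2})\bigr)
$$
for all $s,\Theta\ge1$ and all $\Theta$-regular $p$.
\end{lemma}

\begin{proof}
For $\sigma\ge0$ we have $(1+\sigma)^\delta\le s^{2\delta}(1+\sigma/s^2)$. Thus, for any operator $T\ge0$,
\begin{equation}\label{interp}
\ell\bigl(p(\Id+T)^{\delta/2}\bigr)\le s^\delta\bigl(\ell(p)+s^{-1}\ell(pT^{1/2})\bigr).
\end{equation}
Apply Lemma \ref{lrad} for each value of $x$. The resulting $N'$ is independent of $x$, and we put $G=\Sigma^{1/2}N'$. The vector $\sum\eps_jx_j-\tau^{1/2}N'$ is estimated by Lemma \ref{lrad}, by \eqref{interp} with $T=\tau$, and by the following consequence of Lemma \ref{lmix}:
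$$
\|\ell(p\tau^{1/2})\|_q\le\|p(\tau^{1/2}N)\|_q\ll\kappa\bigl(\ell(p)+\ell(p\Sigma^{1/2})\bigr).
$$
The vector $\tau^{1/2}N'-G$ is estimated by \eqref{mixb} and by \eqref{interp} with $T=\Sigma$.
\end{proof}

We next encode all partial sums in a single sum in a larger space. The following lemma takes the place of the dyadic decomposition of \cite{KMT}. It uses recursive filters instead of dyadic blocks, since different directions accumulate variance at different times. Write $\Sigma_I=\sum_{j\in I}\Sigma_j$.

\begin{lemma}\label{lfact}
Let $0\le\Sigma_j\le\Id$, $j\le n$, be operators on $\RR^D$. There are a finite dimensional Euclidean space $K$ and operators $J_j:\RR^D\to K$, $\|J_j\|\le1$, with the following property. For every interval $I\subset\{1,\dots,n\}$ and every $1\le m\le n$, there are operators $F:\RR^D\to K$ and $E_j:\RR^D\to\RR^D$ such that
\begin{gather}
\mathbf 1_I(j)\,\Id=J_j^*F+E_j,\qquad\|E_j\|\le2\qquad(j\le n),\label{f1}\\
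\sum_{j\le n}E_j^*\Sigma_jE_j\le4\,\Id,\qquad\sum_{j\le n}E_j^*\Sigma_jE_j\le4\,\Sigma_I,\label{f2}\\
F^*F\le c\,m^3(\Id+2^{-m}\Sigma_I),\qquad F^*F\le c\,m^3\,\Sigma_I.\label{f3}
\end{gather}
\end{lemma}

\begin{proof}
Let $K$ consist of the arrays $a=(a_{ik})_{1\le i,k\le n}$ with entries in $\RR^D$. Put $\theta_i=2^{-i}$, and define
\begin{equation}\label{rec}
w_{i0}=0,\qquad w_{ik}=(\Id-\theta_i\Sigma_k)w_{i,k-1}+(\theta_i\Sigma_k)^{1/2}a_{ik}.
\end{equation}
Since $(\Id-\theta_i\Sigma_k)^2+\theta_i\Sigma_k\le\Id$, we have $|w_{ik}|^2\le|w_{i,k-1}|^2+|a_{ik}|^2$. By the Cauchy--Schwarz inequality, the formula
$J_j^*a=\sum_{i=1}^n(i+1)^{-1}w_{i,j-1}$
defines a contraction.

Fix $u\in\RR^D$ and let $v_k=\mathbf 1_I(k)u$. For a sequence $z=(z_k)_{k\le n}$ write $[z]^2=\sum_k\langle\Sigma_kz_k,z_k\rangle$, so that $[v]^2=\langle\Sigma_Iu,u\rangle$. For $i\ge0$ define
$$
f_{i0}=0,\qquad z_{ik}=v_k-f_{i,k-1},\qquad f_{ik}=f_{i,k-1}+\theta_i\Sigma_kz_{ik}.
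$$
We claim that the sequence $z_i=(z_{ik})_k$ satisfies
\begin{equation}\label{energy}
|z_{ik}|\le2|u|,\qquad\theta_i[z_i]^2\le4|u|^2,\qquad[z_i]\le2[v].
\end{equation}
Indeed, $z_{i1}=v_1$ and $z_{i,k+1}=(\Id-\theta_i\Sigma_k)z_{ik}+v_{k+1}-v_k$. So $z_i$ is a sum of at most two sequences, each of which starts from $\pm u$ at some time and is then multiplied successively by the operators $\Id-\theta_i\Sigma_k$. The first two bounds follow by telescoping the inequality
$|(\Id-\theta_i\Sigma_k)z|^2\le|z|^2-\theta_i\langle\Sigma_kz,z\rangle$.
Next,
$$
|f_{ik}|^2-|f_{i,k-1}|^2\le2\theta_i\langle\Sigma_kz_{ik},v_k\rangle-\theta_i\langle\Sigma_kz_{ik},z_{ik}\rangle .
$$
Summing over $k$ gives $[z_i]^2\le2[z_i][v]$, which is the third bound.

The sequence $f_m$ solves \eqref{rec} at level $m$ with $a_{mk}=(\theta_m\Sigma_k)^{1/2}v_k$. Since $\theta_{i-1}=2\theta_i$, the difference $f_{i-1}-f_i$ solves \eqref{rec} at level $i$ with $a_{ik}=(\theta_i\Sigma_k)^{1/2}z_{i-1,k}$. Define the linear maps
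$$
(Fu)_{ik}=(i+1)(\theta_i\Sigma_k)^{1/2}\bigl(z_{i-1,k}\mathbf 1\{i\le m\}+v_k\mathbf 1\{i=m\}\bigr),\qquad E_ju=z_{0j}.
$$
As $f_0=f_m+\sum_{i=1}^m(f_{i-1}-f_i)$, we get $J_j^*Fu=f_{0,j-1}=v_j-E_ju$. All the stated bounds now follow from \eqref{energy}.
\end{proof}

Call a pair of seminorms $(p,h)$ \emph{normalized} if
$$
p\le h\le|\cdot|,\qquad\ell(p)\le1,
$$
and either (a) $h$ is Hilbertian and $\BB=\HH$, or (b) $h=p$ is a $\BB$-seminorm. A \emph{coupling over $x$} is a joint law of $(x,\eps,Y)$ with two properties: given $x$, the $\eps_j$ are independent symmetric signs; and given $x$, the $Y_j$ are independent centered Gaussian vectors with covariances $\Sigma_j$. For such a coupling, $\Delta_I(p)$ refers to $X_j=\eps_jx_j$.

\begin{lemma}\label{lpath}
If $|x_j|\le1$, there is a coupling over $x$ such that, for all intervals $I$ and all normalized pairs,
$$
\|\Delta_I(p)\|_q\ll(1+V_I)^{1/(2\gamma)},\qquad\text{where }V_I=\sum_{j\in I}\E h(x_j)^2 .
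$$
\end{lemma}

\begin{proof}
Apply Lemma \ref{lsum} to the vectors $J_jx_j$. We get a Gaussian vector $G$, independent of $x$, with covariance $\widehat\Sigma=\sum J_j\Sigma_jJ_j^*$. Using independent randomization, sample $Y$ from the required Gaussian law conditioned on $\sum J_jY_j=G$. This is a coupling over $x$. By \eqref{f1},
\begin{equation}\label{dec}
\sum_{j\in I}(X_j-Y_j)=F^*\Bigl(\sum_{j\le n}\eps_jJ_jx_j-G\Bigr)+\sum_{j\le n}\eps_jE_j^*x_j-\sum_{j\le n}E_j^*Y_j .
\end{equation}
Put $s=(1+V_I)^{1/2}$, and take the least $m\ge1$ with $2^m\ge s^2$. Since $V_I\le n$, we have $m\le n$. The seminorm $p_*=\max\{p,h/s\}$ is $s$-regular, and $\ell(h\Sigma_I^{1/2})\ll s$ by Lemma \ref{lstd}(iii).

The two bounds in \eqref{f3} give $\ell(pF^*)\ll m^{3/2}$ and $\ell(hF^*)\ll m^{3/2}s$, respectively. Hence $\ell(p_*F^*)\ll m^{3/2}$. By \eqref{f1} and \eqref{f2}, $F^*\widehat\Sigma F\le9\Sigma_I$, so that $\ell(p_*F^*\widehat\Sigma^{1/2})\ll s$. Lemma \ref{lsum}, applied to $p_*F^*$ with $\Theta=s$, shows that the first term of \eqref{dec} contributes at most $c\,s^{3\delta}m^{3/2}\ll s^{4\delta}$.

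For the second term, use Lemma \ref{lstd}(ii) and apply \eqref{mixa} to the vectors $z_j=E_j^*x_j/2$, with $h/s$ in place of $h$ and $\Theta=s$. By \eqref{f2}, $\sum\E z_j\otimes z_j$ is at most $\Id$ and at most $\Sigma_I$. So the first summand in \eqref{mixa} is $\ll s^\delta$. In case (b), the last summand may be omitted. In case (a), we have $h(z_j)\le1$ and, $h$ being Hilbertian, $\sum\E h(z_j)^2\le V_I$. Hence $s^{-1}\|h(\sum g_jz_j)\|_q\ll1$ by Lemma \ref{lstd}(iii).

The third term of \eqref{dec} is Gaussian with covariance at most $4\Id$. Altogether,
\begin{equation}\label{incr}
\Bigl\|p\Bigl(\sum_{j\in I}(X_j-Y_j)\Bigr)\Bigr\|_q\ll(1+V_I)^{2\delta}\qquad\text{for every }I.
\end{equation}

Since $\E h(x_j)^2\le1$, we can cut $I$ into at most $1+V_I$ consecutive blocks $I'$ with $V_{I'}\le2$. Lemma \ref{lstd}(iii) gives $\|\Delta_{I'}(h)\|_q\ll1$ for each block. Apply \eqref{incr} to the initial segments of $I$ that end at the ends of blocks, and bound the $q$th power of each maximum by a sum. We obtain
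$\|\Delta_I(p)\|_q\ll(1+V_I)^{2\delta+1/q}$. Finally, $2\delta+1/q\le3\delta=1/(2\gamma)$.
\end{proof}

\begin{lemma}\label{lsym}
Without the assumption $|x_j|\le1$, there is a coupling over $x$ such that, for all intervals $I$ and all normalized pairs,
$$
\E\Delta_I(p)^\gamma\ll\sum_{j\in I}\E h(x_j)^2|x_j|^{\gamma-2}.
$$
\end{lemma}

\begin{proof}
For $i\in\mathbb Z$, let $x_j^{(i)}=x_j\mathbf 1\{2^{i-1}<|x_j|\le2^i\}$. Only finitely many of these classes occur. After scaling by $2^i$, Lemma \ref{lpath} gives a coupling $(x^{(i)},\eps^{(i)},Y^{(i)})$ over $x^{(i)}$. Given $x$, sample the pairs $(\eps^{(i)},Y^{(i)})$ independently, each from its conditional law given $x^{(i)}$. Put $Y=\sum_iY^{(i)}$. Let $\eps_j=\eps_j^{(i)}$ if $x_j^{(i)}\ne0$, and let $\eps_j$ be a new independent sign if $x_j=0$. This is a coupling over $x$, and $\eps_jx_j=\sum_i\eps_j^{(i)}x_j^{(i)}$.

Denote the sum in the statement by $\lambda^\gamma$. If $\lambda=0$, then $\Delta_I(p)=0$ almost surely, so let $\lambda>0$. For the vectors $2^{-i}x_j^{(i)}$ we have $V_I\ll(\lambda/2^i)^\gamma$. The classes with $2^i\le\lambda$ therefore contribute to $\|\Delta_I(p)\|_\gamma$ at most
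$$
c\sum_{2^i\le\lambda}2^i(\lambda/2^i)^{1/2}\ll\lambda .
$$
In the other classes $|x_j|>\lambda/2$. We treat them together by Lemma \ref{lstd}(iii) with exponent $\gamma$, estimating the sums of the $X$'s and of the $Y$'s separately. Their contribution is $\ll\lambda$, because $p\le h$ and
$$
\sum_{j\in I}\E h(x_j)^2\mathbf 1\{|x_j|>\lambda/2\}\ll\lambda^2,\qquad\sum_{j\in I}\E h(x_j)^\gamma\le\lambda^\gamma .
$$
This proves the lemma.
\end{proof}

\noindent{\bf Proof of Theorem \ref{tmain}.}
\emph{Normalization.} In case (a), write $h(x)=|Rx|$ with $R\ge0$. Splitting $x$ by the spectral projection of $R$ for $[0,\rho(p)]$, we see that
$$
p(x)\le\sqrt2\,\bigl|\min\{R,\rho(p)\}\,x\bigr|\le\sqrt2\,h(x).
$$
So we may assume that $h\le\sqrt2\,\ell(p)|\cdot|$. In case (b) this is automatic. Both sides of \eqref{main} are homogeneous of degree $\gamma$ in $(p,h)$. Dividing $p\ne0$ and $h$ by $\sqrt2\,\ell(p)$, we reduce \eqref{main} to
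\begin{equation}\label{goal}
\E\Delta_I(p)^\gamma\ll\sum_{j\in I}\E h(\xi_j)^2(|\xi_j|+\beta_j)^{\gamma-2}\qquad\text{for normalized pairs.}
\end{equation}

\emph{The finite case.} Suppose that there are $n$ summands, each taking finitely many values in $\RR^D$. Let $\xi_{j1},\xi_{j2},\dots$ be copies of $\xi_j$, all independent. Put
$$
X_j=\xi_{j1},\qquad\bar\xi_{jl}=2^{-l}\sum_{a\le2^l}\xi_{ja},\qquad D_{jl}=\bar\xi_{j,l-1}-\bar\xi_{jl}\quad(l\ge1).
$$
By the law of large numbers, $X_j=\sum_{l\ge1}D_{jl}$ almost surely. With $m=2^{l-1}$,
\begin{equation}\label{D}
D_{jl}=\frac1m\sum_{a\le m}\eta_a,\qquad\eta_a=\frac{\xi_{ja}-\xi_{j,a+m}}2 .
\end{equation}
The $\eta_a$ are i.i.d.\ and symmetric, and $\cov D_{jl}=2^{-l}\cov\xi_j$.

Take new independent signs $\eps_{jl}$ and put $x_{jl}=\eps_{jl}D_{jl}$, so that $D_{jl}=\eps_{jl}x_{jl}$. Write $x^l=(x_{jl})_j$ and $\eps^l=(\eps_{jl})_j$. For fixed $j$ and $l$, exchange $\xi_{ja}$ with $\xi_{j,a+m}$ for all $a\le m$, and reverse $\eps_{jl}$. This transformation preserves the probability measure. It also preserves $x^l$ and all $(x^k,\eps^k)$ with $k>l$. Hence $\eps^l$ is independent of $\bigl(x^l,(x^k,\eps^k)_{k>l}\bigr)$.

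For each $l$, take the coupling over $x^l$ from Lemma \ref{lsym}. Given all the variables above, sample the sequences $Y^l=(Y_{jl})_j$ independently, each from its conditional law given $(x^l,\eps^l)$. By the independence just proved, the law of $Y^l$ given $x^l$ and $(x^k,\eps^k,Y^k)_{k>l}$ equals its law given $x^l$. The latter is a fixed Gaussian law. Thus $Y^1,Y^2,\dots$ are independent, and the vectors $Y_j=\sum_lY_{jl}$ are independent and Gaussian, with covariances $\cov\xi_j$.

It remains to sum the errors. Insert random signs in \eqref{D} and condition on the $\eta_a$. H\"older's inequality, Lemma \ref{lstd}(i) and the type 2 property give
\begin{align*}
\E h(D_{jl})^2|D_{jl}|^{\gamma-2}
&\ll m^{-\gamma}\,\E\Bigl(\sum_ah(\eta_a)^2\Bigr)\Bigl(\sum_a|\eta_a|^2\Bigr)^{\gamma/2-1}\\
&\ll m^{1-\gamma}\,\E h(\eta_1)^2\bigl(|\eta_1|^{\gamma-2}+m^{\gamma/2-1}\beta_j^{\gamma-2}\bigr)\\
&\ll m^{-\gamma/2}\,\E h(\xi_j)^2(|\xi_j|+\beta_j)^{\gamma-2}.
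\end{align*}
In the second line we used independence, the bound $\|\sum_{a\ge2}|\eta_a|^2\|_{\nu/2}\le m\beta_j^2$, and $\gamma-2\le\nu$. By Lemma \ref{lsym}, level $l$ contributes to $\|\Delta_I(p)\|_\gamma$ at most $c\,2^{-l/2}$ times the $\gamma$th root of the sum in \eqref{goal}. Summation over $l$ proves \eqref{goal}.

\emph{The general case.} Choose independent centered vectors $\xi_j^{D}$, $j\le D$, with finitely many values in $\RR^D\subset\HH$, such that $\xi_j^D\to\xi_j$ in $L^\gamma$ as $D\to\infty$ for each $j$. Take the construction above, and complete both sequences by zeros. The laws of $X_j^D$ and of $Y_j^D$ converge weakly to the required laws. So the joint laws are tight on $(\HH\times\HH)^{\mathbb N}$, and a subsequence converges weakly to a construction for $(\xi_j)$.

This subsequence does not depend on $I$, $p$, $h$ or $\BB$. A normalized pair remains normalized when restricted to $\RR^D$. The functional $\Delta_I(p)^\gamma$ is continuous and nonnegative, and the right-hand sides of \eqref{goal} converge. Hence \eqref{goal} passes to the limit. \qed
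\medskip

\noindent{\bf Proof of Theorem \ref{tB}.}
Let $\pi:\BB\to\mathbf F$ be a Borel choice of a nearest point, so that $\|\pi(x)\|\le2\|x\|$. Put $U_j=\pi(\xi_j)-\E\pi(\xi_j)$ and $V_j=\xi_j-U_j$. These vectors are centered, and
$$
\E\|U_j\|^\gamma+\E\|V_j\|^\gamma\ll_\gamma\E\|\xi_j\|^\gamma,\qquad
\E\|V_j\|^2\le4\,\E\operatorname{dist}(\xi_j,\mathbf F)^2 .
$$
By John's theorem (see \cite{TJ}), $\mathbf F$ has a Euclidean norm $|\cdot|\le\|\cdot\|$ for which $\Id=\sum c_iu_i\otimes u_i$, where $c_i>0$, $\sum c_i=d$ and $\|u_i\|=|u_i|=1$. For $p=\|\cdot\|$ on this Euclidean space,
$$
\ell(p)^2=\E\Bigl\|\sum\sqrt{c_i}\,g_iu_i\Bigr\|^2\ll_\BB d .
$$
Theorem \ref{tmain}(b) gives a construction for $(U_j)$ whose error is bounded by the first term of \eqref{ban}.

Extend each copy of $U_j$ to a copy of $(U_j,V_j)$. Extend each Gaussian vector to a Gaussian vector in $\mathbf F\times\BB$ with the covariance of $(U_j,V_j)$. This is done by sampling from the conditional laws, independently for different $j$. Adding the two components gives a construction for $(\xi_j)$. The partial sums of the second components are bounded by Lemma \ref{lstd}(iii), and \eqref{ban} follows. \qed
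\medskip

\noindent{\bf Proof of Theorem \ref{tH}.}
Apply \eqref{coord} to copies of $\mathbb D_d^{-1/2}Z^{(d)}$. If $\Delta_{n,m}$ is the error in the $m$th coordinate, then $\sum_m\E\Delta_{n,m}^\gamma\ll_\gamma n\mu_d$. After multiplication by $\mathbb D_d^{1/2}$, the $\gamma$th power of the Euclidean error is at most
$$
\Bigl(\sum_{m\le d}\sigma_m^2\Delta_{n,m}^2\Bigr)^{\gamma/2}
\le\Bigl(\sum_{m\le d}\sigma_m^{2\gamma/(\gamma-2)}\Bigr)^{\gamma/2-1}\sum_{m\le d}\Delta_{n,m}^\gamma .
$$
The component $Z^{[d]}$ is added and estimated as $V_j$ was in the preceding proof. \qed
\medskip

\noindent{\bf Proof of Theorem \ref{tas}.}
Put $\xi_j''=\xi_j\mathbf 1\{|\xi_j|>j^{1/\gamma}\}$ and $\xi_j'=\xi_j-\xi_j''+\E\xi_j''$. Since $\E|\xi_1|^\gamma<\infty$, Fubini's theorem shows that
\begin{equation}\label{ser}
\sum_j\Bigl(\frac{\E|\xi_j'|^{\gamma+1}}{j^{1+1/\gamma}}+\mathbf P\{\xi_j''\ne0\}
+\frac{\E|\xi_j''|}{j^{1/\gamma}}+\frac{\E|\xi_j''|^2}{j^{2/\gamma}}\Bigr)<\infty .
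\end{equation}
Apply \eqref{all} to $(\xi_j')$ with exponent $\gamma+1$. By \eqref{ser}, the error $\Delta'$ of this construction satisfies $\sum_i\E(2^{-i/\gamma}\Delta'_{2^i}(p))^{\gamma+1}<\infty$. Hence $\Delta_n'(p)=o(n^{1/\gamma})$ almost surely.

Extend the copies of $\xi_j'$ to copies of $(\xi_j',\xi_j)$. Add to the Gaussian vectors new independent Gaussian vectors with covariances $\cov\xi_j-\cov\xi_j'$. These operators are nonnegative and have traces at most $2\E|\xi_j''|^2$. By \eqref{ser}, the Borel--Cantelli lemma, Kolmogorov's convergence theorem and Kronecker's lemma, the partial sums of both corrections are almost surely $o(n^{1/\gamma})$ in $\HH$. \qed
\medskip

\noindent{\bf Proof of Theorem \ref{tlow}.}
Clearly $L_n=d$. The first $d$ coordinates of $\sum_{j\le n}X_j$ are integers, and those of $\sum_{j\le n}Y_j$ are standard normal. Since $p_r\ge d^{1/r-1}p_1$, we have $\E\Delta_n(p_r)\ge d^{1/r}\,\E\operatorname{dist}(g_1,\mathbb Z)$. Jensen's inequality completes the proof. \qed

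\section{Examples}

{\bf Example 1.} Let $\BB$ have type 2, say $\BB=L^r[0,1]$ with $2\le r<\infty$. Let the $\xi_j$ be i.i.d.\ and centered, with $\E\|\xi_1\|^\gamma\le1$. Suppose that $b>1$ and that for each $d$ there is a $d$-dimensional subspace $\mathbf F_d$ with $\E\operatorname{dist}(\xi_1,\mathbf F_d)^2\le d^{1-b}$. Theorem \ref{tB} with $d=\lceil n^{(\gamma-2)/(b\gamma-2)}\rceil$ gives
\begin{equation}\label{ex1}
\|\Delta_n\|_\gamma\ll_{\gamma,b,\BB}n^{(\gamma+2b-4)/(2b\gamma-4)} .
\end{equation}
In every infinite dimensional $\BB$ of type 2, this is the exact order of the worst case over this class, where the worst distribution may depend on $n$. To see this, place the vectors of Theorem \ref{tlow} in $\BB$ and multiply them by $c\,(n/d)^{1/\gamma}$ with $c$ small. They lie in a $d$-dimensional subspace and have second moment at most $d^{1-b}$, so they belong to the class. Their error is at least of order $d^{1/2}(n/d)^{1/\gamma}$.

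Up to scaling, the class includes the vectors in $\HH$ with $\sigma_m^2=m^{-b}$ treated in \cite[Example 3]{GZ}. For $\gamma=4$ and $b=2$, the exponent obtained there for $\|\Delta_n\|_\gamma$ exceeds $47/96$, while \eqref{ex1} gives $1/3$.
\medskip

{\bf Example 2.} Let the $\xi_j$ be independent centered $k\times k$ random matrices. Let $|\cdot|$ be the Hilbert--Schmidt norm and $p$ the operator norm. Then $\rho(p)=1$ and $\ell(p)\ll\sqrt k$, so \eqref{all} gives
$$
\E\Delta_I(p)^\gamma\ll_\gamma k^{\gamma/2-1}L_I .
$$
Passing through the optimal Euclidean estimate in dimension $k^2$ would give only $k^{\gamma-2}L_I$. The order $k^{\gamma/2-1}$ cannot be improved, as Theorem \ref{tlow} shows for matrices with one nonzero column.
\medskip

{\bf Example 3.} Let $\HH$ be the Sobolev space $H^s$ on the circle, with $s>1/2$, and let $p$ be the uniform norm. A Gaussian Fourier series with coefficients $(1+|m|)^{-s}$ converges uniformly almost surely, so $\ell(p)<\infty$. For independent centered random functions with finite $\gamma$th moments in $H^s$, we therefore have
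$$
\E\max_{k\le n}\ \sup_t\Bigl|\sum_{j\le k}\bigl(X_j(t)-Y_j(t)\bigr)\Bigr|^\gamma
\ll_{\gamma,s}\sum_{j\le n}\E\|\xi_j\|_{H^s}^\gamma
$$
for all $n$, on one probability space. In the i.i.d.\ case, Theorem \ref{tas} gives the almost sure rate $o(n^{1/\gamma})$ uniformly in $t$, the same as for real random variables.

\end{document}
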